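\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\LARGE \bf Compensating a Delay of Known Size and Unknown Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The truncated predictor of Shi, O'Connell and Chung depends on the actuator only through the sum of its dead time and its lag. We ask what can be stabilized when this combined delay, or more generally the first $k$ moments of the actuator, is known and the type of delay is not.

For fully actuated plants with $L$-Lipschitz gradient drift, a two-sample law with fast enough sampling is globally stabilizing for all delay distributions of mean at most $\tau$, provided $L\tau<2$. No linear time-invariant (LTI) controller improves this constant, even for a linear plant.

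We then consider controllable single-input linear plants with measured state and no nonzero imaginary poles, and actuators of gain at most one. An explicit matrix decides whether every finite set of actuators with $k$ given moments is stabilized by one LTI controller, except when that matrix is positive semidefinite and singular. For the moments of a nonzero lag plus dead time, the matrix depends only on the combined delay $\tau$. The threshold for one unstable pole $p$ is then $p\tau=2$ for every $k$. For the moments of a pure dead time, the threshold is the real zero of a Pad\'e approximant and grows like $0.6627k$.
\end{abstract}

\section{Introduction}
A command is delayed in several ways before it acts on a plant. It is computed, transmitted, held, and filtered by the actuator. Predictor feedback removes the effect of long delays when a model of this whole chain is available~\cite{smith,krstic}. Often it is easier to obtain a few low-frequency quantities, such as the time by which the actuator output trails a ramp.

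Shi, O'Connell and Chung~\cite{shi} study a first-order plus dead time (FOPDT) actuator with rate $\lambda$ and dead time $\Delta$. By truncating a numerical predictor, they turn the samples $\bar\eta_i$ of a nominal feedback, taken with period $T$, into the command
\begin{equation}
u_i=\bar\eta_i+\tau\,\frac{\bar\eta_i-\bar\eta_{i-1}}{T},\qquad \tau=\Delta+\frac1\lambda .
\label{eq:trunc}
\end{equation}
Only the combined delay $\tau$ appears. In their double integrator simulations, the error hardly depends on how a moderate $\tau$ is split, and they call the controller delay-type agnostic. We ask how far this property can go. How large a delay can be compensated without knowing its type? Since $\tau$ is the first moment of the actuator, how much is gained by knowing more moments?

The closest earlier work concerns a delay of known type and unknown size. Middleton and Miller~\cite{mm} showed that the best LTI delay margin for one real unstable pole $p$ is $2/p$. Analytic interpolation gives bounds for other plants~\cite{qi,ringh}. For distributed delays, the stability of a given linear equation has been related to the mean and higher moments of the kernel~\cite{bbm,bc,atay}, without optimizing over controllers. Hara et al.~\cite{hara} stabilize plants with one or two unstable poles by comparing phase slopes at a single frequency, which is the mechanism behind our case $k=1$. Pad\'e approximants are also known to govern characteristic roots of maximal multiplicity~\cite{bmn}. We know of no earlier criterion for stabilizability from actuator moments, and of no global nonlinear result that reaches the constant $2$ for all delay distributions.

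Several of our tools are classical. They are Jensen's inequality for distributed delays~\cite{sf}, the Cauer ladder expansion, known in function theory as Julia--Nevanlinna reduction~\cite{aly}, robust stabilization by Pick interpolation~\cite{kimura}, and the view of simultaneous stabilization as an avoidance problem~\cite{blondel}.

\textit{Contribution \& Organization}:
Section~\ref{sec:prob} defines the plants and actuators. In Section~\ref{sec:ctrl} we first give a sample-based law for nonlinear gradient plants that needs only a bound on the combined delay. We then prove the main result, Theorem~\ref{thm:main}, which treats single-input linear plants with any number of unstable poles and any number of known moments. Section~\ref{sec:analysis} computes the thresholds for FOPDT and for pure dead time. Section~\ref{sec:conc} concludes.

\section{Problem Formulation}
\label{sec:prob}
\subsection{Notations}
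We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}_t$ for the norm of $L^2(0,t)$, and $\Cp$ for the open right half-plane. Transfer functions are real on the positive real axis. We set $\norm{F}_\infty=\sup_{\Cp}|F|$ and $\tilde F(s)=F(-s)$. An analytic function on $\Cp$ is \emph{Schur} if $\norm{F}_\infty\le1$ and \emph{positive real} if $\operatorname{Re}F\ge0$. A rational function is \emph{stable} if it is bounded on $\Cp$. The symbol $O(s^j)$ refers to $s\to0$.

\subsection{Actuators of Unknown Type}
A \emph{delay distribution} is a map $u\mapsto\eta=\mu*u$, where $\mu$ is a probability measure on $[0,\infty)$. The FOPDT model
\begin{equation}
G(s)=\frac{\lambda e^{-\Delta s}}{s+\lambda}
\label{eq:fopdt}
\end{equation}
is a delay distribution with mean $\Delta+1/\lambda$.

To discuss higher moments we use a gain bound in place of positivity. An \emph{actuator} is a Schur function $G$ that extends analytically to $s=0$, with $G(0)=1$. Examples are \eqref{eq:fopdt}, cascades and mixtures of such models, and diagonal Pad\'e approximants of a dead time. The \emph{moments} of $G$ are $(-1)^jG^{(j)}(0)$, $j\ge1$. Given a nominal actuator $G_0$ and $k\ge1$, let $\mathcal G_k(M)$ be the set of actuators with
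\begin{equation}
|G(s)-G_0(s)|\le M|s|^{k+1},\qquad s\in\Cp .
\label{eq:class}
\end{equation}
An actuator has the same first $k$ moments as $G_0$ exactly when it lies in $\mathcal G_k(M)$ for some $M$.

\subsection{Plants and Controllers}
We consider two classes of plants. In both, $x\in\mathbb R^n$ is measured and $\eta$ is not. The first is
\begin{equation}
\dot x=f(x)+\eta+d,\qquad \eta\in\mathbb R^n .
\label{eq:nl}
\end{equation}
We take $u=0$ for $t<0$. The term $d\in L^2(0,\infty)$ collects disturbances and the free response of the actuator.

\begin{assumption}
\label{asm:nl}
The drift $f=\nabla V$ is globally $L$-Lipschitz, with $f(0)=0$ and $V(0)=0$. For $n=1$ the gradient condition is automatic.
\end{assumption}

The second class is
\begin{equation}
\dot x=Ax+b\eta,\qquad \eta\in\mathbb R .
\label{eq:lin}
\end{equation}

\begin{assumption}
\label{asm:lin}
The pair $(A,b)$ is controllable, and $A$ has no imaginary eigenvalue other than possibly $0$.
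\end{assumption}

Let $(A_+,b_+)$, of dimension $n_+$, be the part of $(A,b)$ with spectrum in $\Cp$. Factor the characteristic polynomial of $A$ as $\chi=\chi_+s^{n_0}\chi_-$, where $\chi_+$ is that of $A_+$ and $\chi_-$ is Hurwitz.

An \emph{LTI controller} is a law $D_K(s)u=N_K(s)x$, where $D_K\ne0$ is a polynomial and $N_K$ is a polynomial row with $\deg N_K\le\deg D_K$. Put
\[
\delta=D_K\chi,\qquad \nu=N_K\operatorname{adj}(sI-A)b .
\]
The closed loop with $\eta=Gu$ has characteristic function $\delta-G\nu$. The controller \emph{stabilizes} $G$ if the usual internal stability condition holds:
\begin{equation}
\inf_{s\in\Cp}\frac{|\delta(s)-G(s)\nu(s)|}{|s+1|^{\deg\delta}}>0 .
\label{eq:stab}
\end{equation}
By controllability, the entries of $\operatorname{adj}(sI-A)b$ form a basis of the polynomials of degree less than $n$. Hence every real polynomial pair with $\chi\mid\delta$ and $\deg\nu<\deg\delta$ comes from an LTI controller.

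We say that the first $k$ moments of $G_0$ \emph{suffice} for \eqref{eq:lin} if every finite set of actuators with these moments is stabilized by a common LTI controller.

\section{Delay Compensation Control}
\label{sec:ctrl}
\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\centering
\caption{Summary of Stabilizability Conditions}
\label{tab:sum}
\begin{tabular}{llll}
\hline
Plant & Known about the actuator & Condition & Thm.\\
\hline
\eqref{eq:nl} & distribution, mean $\le\tau$ & $L\tau<2$ & \ref{thm:nl}\\
\eqref{eq:lin} & $k$ moments & $\Pi\succ0$ & \ref{thm:main}\\
\eqref{eq:lin}, $n_+=1$ & $k$ moments of \eqref{eq:fopdt} & $p\tau<2$ & \ref{thm:fopdt}\\
\eqref{eq:lin} & $k$ moments of $e^{-\Delta s}$ & $\Delta<\Delta_k$ & \ref{thm:dead}\\
\hline
\end{tabular}
\end{table}

We begin with controllers that use only the combined delay. We then separate an actuator into a part fixed by its moments and an unknown remainder, which leads to the general criterion. Table~\ref{tab:sum} lists the resulting conditions.

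\subsection{Derivative Compensation from the Combined Delay}
Let $t_i=iT$ and $x_i=x(t_i)$. Set $u=0$ on $[0,T)$ and, for $i\ge1$,
\begin{equation}
u(t)=-f(x_i)-\epsilon x_i-\gamma\,\frac{x_i-x_{i-1}}{T},\quad t\in[t_i,t_{i+1}).
\label{eq:law}
\end{equation}
To analyze this law, let $H$ be the map that holds on $[t_i,t_{i+1})$ the average of its input over $[t_{i-1},t_i)$.

\begin{lemma}
\label{lem:energy}
Let $G$ apply to each channel a delay distribution of mean at most $\tau$. Let $\tau'\ge\tau+2T$, let $v$ be locally square integrable and zero for $t<0$, and put $q(t)=\int_0^t(v-GHv)$. Then $\norm{Gv}_t\le\norm v_t$, and
\begin{equation}
\frac{|q(t)|^2}{\tau'}\le\norm v_t^2-\norm{GHv}_t^2,\qquad \norm q_t\le\tau'\norm v_t .
\label{eq:energy}
\end{equation}
\end{lemma}

\begin{proof}
Consider first one channel of $G$ alone. With $S(t,r)=\mu((t-r,\infty))$,
\[
q_G(t):=\int_0^t(v-Gv)=\int_0^tS(t,r)v(r)\,dr .
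\]
The kernel $S$ is nonnegative and is bounded by a function of $t-r$ whose integral is at most $\tau$. Young's inequality gives $\norm{q_G}_t\le\tau\norm v_t$. Jensen's inequality gives $(Gv)^2\le G(v^2)$. Applying the identity above to $v^2$, and then Cauchy--Schwarz, we get
\[
\norm v_t^2-\norm{Gv}_t^2\ge\int_0^tS(t,r)v(r)^2dr\ge q_G(t)^2/\tau .
\]
The same argument applies to $H$ with $2T$ in place of $\tau$, because its kernel $S$ lies in $[0,1]$ and vanishes for $t-r>2T$. For the cascade, $q=q_H+q_G$, where $G$ has input $Hv$. Add the inequalities for the two stages, and use $\norm{Hv}_t\le\norm v_t$ and $|q|^2/(\tau+2T)\le|q_H|^2/(2T)+|q_G|^2/\tau$.
\end{proof}

\begin{theorem}
\label{thm:nl}
Let Assumption~\ref{asm:nl} hold with $0<L\tau<2$, and set $\gamma=L\tau/2$. There are $\epsilon,T_0,c>0$, depending only on $L$ and $\tau$, with the following property. If $T\le T_0$ and each channel has any delay distribution of mean at most $\tau$, then the solutions of \eqref{eq:nl}, \eqref{eq:law} satisfy
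\begin{equation}
|x(t)|+\norm x_t+\norm{\dot x}_t\le c\,(|x(0)|+\norm d_t)
\label{eq:iss}
\end{equation}
for all $t\ge0$. In particular, $x(t)\to0$.
\end{theorem}

\begin{proof}
Solutions exist for all time, since $f$ is Lipschitz and $\eta$ is bounded on each sampling interval. Put $g=1+\gamma$. As $g>L\tau$, we can fix $\tau'>\tau$ with $g>L\tau'$. We require $2T\le\tau'-\tau$.

Define $v=-f(x)-\epsilon x-\gamma\dot x$ for $t\ge0$. On $[t_i,t_{i+1})$, $i\ge1$, we have $|u-Hv|\le(L+\epsilon)\int_{t_{i-1}}^{t_i}|\dot x|$. Hence $\dot x=f(x)+GHv+d'$, where $d'=d+G(u-Hv)$ satisfies
\begin{equation}
\norm{d'}_t\le\norm d_t+(L+\epsilon)T\norm{\dot x}_t .
\label{eq:dprime}
\end{equation}
With $q$ as in Lemma~\ref{lem:energy}, take the Lyapunov function
\[
W=|q|^2/\tau'-2gV(x)+\tfrac{\kappa}{2}|q+gx|^2 .
\]
We have $|V(x)|\le L|x|^2/2$, and the form $|q|^2/\tau'-gL|x|^2$ is positive definite on the subspace $q=-gx$. We can therefore fix $\kappa$ so large that $W\ge c_0|x|^2$ with $c_0>0$, and also $\kappa(g-L\tau')>2L$.

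Substituting $GHv=\dot x-f(x)-d'$ and expanding, we obtain
\begin{align*}
|v|^2-|GHv|^2\le{}&2g\dot V-(1-\gamma^2)|\dot x|^2+\epsilon(2L+\epsilon)|x|^2\\
&+2\epsilon|x||\dot x|+2|d'|(|\dot x|+L|x|).
\end{align*}
Next, $\frac{d}{dt}(q+gx)=d'-\epsilon x$, so
\begin{align*}
\tfrac12|q+gx|^2\Big|_0^t\le{}&-\epsilon g\norm x_t^2+\epsilon\norm q_t\norm x_t\\
&+(\norm q_t+g\norm x_t)\norm{d'}_t .
\end{align*}
By \eqref{eq:energy}, $\norm q_t\le\tau'((L+\epsilon)\norm x_t+\norm{\dot x}_t)$. We combine these estimates with the first inequality in \eqref{eq:energy}. For $\theta=(\norm x_t,\norm{\dot x}_t)^\top$ this gives
\[
W(t)+\theta^\top K\theta\le W(0)+c_1\norm{d'}_t|\theta| ,
\]
where $c_1$ is independent of $T$ and the symmetric matrix $K$ has entries
\begin{gather*}
K_{11}=\epsilon\big[\kappa(g-(L+\epsilon)\tau')-2L-\epsilon\big],\\
K_{12}=-\epsilon(1+\kappa\tau'/2),\qquad K_{22}=1-\gamma^2 .
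\end{gather*}
Fix $\epsilon$ small enough that $K\succ0$. For small $T$, the contribution of the last term of \eqref{eq:dprime} is at most $\frac12\theta^\top K\theta$. Since $W(0)$ is at most a constant times $|x(0)|^2$, \eqref{eq:iss} follows. Finally, $x,\dot x\in L^2$ implies $x\to0$.
\end{proof}

\begin{remark}
For $f(x)=Lx$ and $\bar\eta=-(L+\epsilon)x$, the law \eqref{eq:law} is the truncated predictor \eqref{eq:trunc} with its horizon cut to just under $\tau/2$. With the full horizon, a nominal gain $k_1$ and a pure dead time, the limit $T\to0$ has characteristic function $s-L+k_1(1+\tau s)e^{-\tau s}$. Its stability requires $k_1>L$ and $k_1\tau\le1$, hence $L\tau<1$. Predicting half as far raises this limit to $2$.
\end{remark}

The next theorem shows that exact knowledge of the mean does not help an LTI controller further. The all-pass homotopy in its proof is that of~\cite{mm}.

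\begin{theorem}
\label{thm:sharp}
For $\dot x=px+\eta$ with $p>0$, one LTI controller stabilizes all delay distributions of mean exactly $\tau>0$ if and only if $p\tau<2$.
\end{theorem}

\begin{proof}
Let $p\tau<2$. Repeat the last proof with the lag $1/(1+Ts)$ in place of $H$ and with $u=Hv$. This is the controller $(1+Ts)u=-(p+\epsilon+\gamma s)x$. By \eqref{eq:iss}, the transfer function $(1+s)(1+Ts)/(\delta-G\nu)$ from $d$ to $x+\dot x$ is bounded on $\Cp$. This is \eqref{eq:stab}.

Now let $p\tau\ge2$ and suppose a controller exists. Take $\vartheta\in[0,\tau]$ and $\omega\ne0$. For a large integer $N$, some distribution supported on $\{\vartheta,\vartheta+2\pi N/|\omega|\}$ has mean $\tau$. Its transform at $i\omega$ is $e^{-i\omega\vartheta}$. Hence $\delta(i\omega)\ne e^{-i\omega\vartheta}\nu(i\omega)$, and this clearly holds for $\omega=0$ too.

Deform $G$ from $e^{-\tau s}$ to $1$ through dead times, and then through $(1-as)/(1+as)$ for $0\le a\le1/p$. Every value $G(i\omega)$ on this path has the form $e^{-i\omega\vartheta}$ with $\vartheta\in[0,\tau]$. So no zero of $\delta-G\nu$ meets the imaginary axis. The zeros in $\Cp$ stay bounded because $\deg\nu<\deg\delta$, so their number is constant. There are none at the start, but $s=p$ is a zero at the end.
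\end{proof}

\subsection{Separating the Known Moments from the Unknown Type}
Fix $k\ge1$ and an actuator $G_0$ that is not a rational all-pass function. We use a standard consequence of the Herglotz representation. If $Z\not\equiv0$ is positive real, analytic at $0$ and zero there, then $Z'(0)>0$, and $1/Z-1/(Z'(0)s)$ is again positive real and analytic at $0$.

Start from $Z_0=(1-G_0)/(1+G_0)$. For $j=1,2,\dots$, as long as $Z_{j-1}(0)=0$ and $2j-1\le k$, define
\begin{equation}
a_j=\frac1{Z_{j-1}'(0)}>0,\qquad Z_j=\frac1{Z_{j-1}}-\frac{a_j}{s}.
\label{eq:ladder}
\end{equation}
No $Z_j$ vanishes identically, since $G_0$ would then be rational and all-pass. Let $m\ge1$ be the last index reached. Put $y_{-1}=y_0=1$ and
\begin{gather*}
y_j=\frac{a_j}{s}y_{j-1}+y_{j-2},\qquad \sigma_0=\frac{1-Z_m}{1+Z_m},\\
\alpha=s^m(y_m+y_{m-1}),\qquad \beta=s^m(y_m-y_{m-1}).
\end{gather*}
Each $y_j$ is a polynomial in $1/s$ with $y_j(\infty)=1$. So $\alpha$ and $\beta$ are polynomials with $\deg\beta<\deg\alpha=m$ and $\alpha(0)=\beta(0)=a_1\cdots a_m$. By induction $y_j\tilde y_{j-1}+\tilde y_jy_{j-1}=2$, which gives
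\begin{equation}
\alpha\tilde\alpha-\beta\tilde\beta=4(-s^2)^m .
\label{eq:det}
\end{equation}
Call a Schur function $\sigma$ a \emph{load} if it is analytic at $0$, $\sigma(0)\ne-1$, and $\sigma-\sigma_0=O(s^{k+1-2m})$.

\begin{lemma}
\label{lem:ladder}
The actuators with the same first $k$ moments as $G_0$ are exactly the functions
\begin{equation}
G_\sigma=\frac{\tilde\beta+\tilde\alpha\sigma}{\alpha+\beta\sigma},
\label{eq:lft}
\end{equation}
where $\sigma$ is a load. The denominator has no zero in $\Cp$. For each $M$ there is $c_M>0$ such that $|1+\sigma(s)|\ge c_M$ whenever $G_\sigma\in\mathcal G_k(M)$, $s\in\Cp$ and $|s|\le c_M$.
\end{lemma}

\begin{proof}
Let $G-G_0=O(s^{k+1})$, and apply \eqref{eq:ladder} to $Y_0=(1-G)/(1+G)$. If step $j$ produces the same $a_j$, then
\[
Y_{j-1}-Z_{j-1}=\frac{-s^2(Y_j-Z_j)}{(a_j+sY_j)(a_j+sZ_j)} .
\]
Inductively, $Y_{j-1}-Z_{j-1}=O(s^{k+3-2j})$. For $j\le m$ this is $O(s^2)$, so step $j$ can be taken and does produce $a_j$. A second induction gives
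\[
G=(-1)^j\frac{\tilde y_j-Y_j\tilde y_{j-1}}{y_j+Y_jy_{j-1}} .
\]
For $j=m$ and $\sigma=(1-Y_m)/(1+Y_m)$ this is \eqref{eq:lft}. Conversely, let $\sigma$ be Schur and analytic at $0$, with $\sigma(0)\ne-1$. Running \eqref{eq:ladder} backwards preserves positive realness, so $G_\sigma$ is an actuator. By \eqref{eq:det},
\begin{equation}
G_\sigma-G_0=\frac{4(-s^2)^m(\sigma-\sigma_0)}{(\alpha+\beta\sigma)(\alpha+\beta\sigma_0)} .
\label{eq:diff}
\end{equation}
Thus the first $k$ moments agree exactly when $\sigma$ is a load. The second claim follows from $(\alpha+\beta\sigma)(\tilde\alpha-\beta G_\sigma)=4(-s^2)^m$.

For the last claim, \eqref{eq:class} and \eqref{eq:diff} give
\[
4|\sigma-\sigma_0|\le M|\alpha+\beta\sigma|\,|\alpha+\beta\sigma_0|,\qquad |s|\le1 .
\]
Suppose $s\to0$ and $\sigma(s)\to-1$ along a sequence of points and loads. Then the right side tends to $0$, while the left side tends to $4|1+\sigma_0(0)|>0$.
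\end{proof}

The next lemma changes the Taylor coefficients of a function at $0$ while keeping control of its values. We will apply it both to controllers and to loads.

\begin{lemma}
\label{lem:blend}
Let $F_0,F_1$ be stable rational functions, $\ell\ge1$ and $\rho>0$. There are stable rational functions $F^\epsilon$ with $F^\epsilon-F_0=O(s^\ell)$ and $F^\epsilon(\infty)=F_1(\infty)$ such that, on $\Cp$ and for small $\epsilon>0$:
\begin{itemize}
\item[(a)] for $|s|\ge\sqrt\epsilon$, $|F^\epsilon-F_1|\le C\sqrt\epsilon$ with $C$ independent of $\epsilon$;
\item[(b)] for $|s|\le\sqrt\epsilon$, $F^\epsilon(s)$ is within $\rho$ of the segment joining $F_0(0)$ and $F_1(0)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $0<r<1$, the function $\log(1-rz)/\log(1-r)$ fixes $0$ and $1$. On $|z|\le1$ its modulus is at most $1$. With $N=|\log(1-r)|$, its real part is at least $-(\log2)/N$ and its imaginary part is at most $\pi/(2N)$ in modulus. Take $r$ near $1$ and normalize a long Taylor polynomial. This yields a real polynomial $\psi$ that fixes $0$ and $1$ and maps the closed disc into any prescribed neighborhood of $[0,1]$. Set
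\[
F^\epsilon=F_0+(F_1-F_0)\,\psi\big(s^\ell/(s+\epsilon)^\ell\big).
\]
Then (a) follows from $|1-s^\ell/(s+\epsilon)^\ell|\le\ell\epsilon/|s|$, and (b) from the continuity of $F_0$ and $F_1$ at $0$.
\end{proof}

\begin{lemma}
\label{lem:dense}
Every rational $\sigma$ with $\norm\sigma_\infty<1$ is a limit of rational loads, locally uniformly on $\Cp$.
\end{lemma}

\begin{proof}
If $k=2m-1$, then $\sigma$ is itself a load. If $Z_m(0)>0$, then $|\sigma_0(0)|<1$. Apply Lemma~\ref{lem:blend} with $\ell=k+1$, $F_1=\sigma$, and any stable rational $F_0=\sigma_0+O(s^\ell)$. For small $\rho$ and $\epsilon$, the function $F^\epsilon$ is Schur and hence a load.

In the remaining case $k=2m$ and $Z_m(0)=0$, so a load only has to equal $1$ at $0$. Replace $Y=(1-\sigma)/(1+\sigma)$ by the positive real function $1/(1/Y+\epsilon/s)$ and let $\epsilon\to0$.
\end{proof}

\subsection{Stabilization from Finitely Many Moments}
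Let $X\succ0$ solve $A_+X+XA_+^\top=b_+b_+^\top$. Put $w_{-1}=w_0=b_+$ and $w_j=w_{j-2}-a_jA_+^{-1}w_{j-1}$, so that $w_j=\tilde y_j(A_+)b_+$. Define
\begin{equation}
\Pi=\sum_{j=1}^m a_j\,(A_+^{-1}w_{j-1})(A_+^{-1}w_{j-1})^\top-2X .
\label{eq:Pi}
\end{equation}
This matrix depends only on the unstable part of the plant and on the known moments. If $n_+=0$, it counts as positive definite.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{asm:lin} hold, let $k\ge1$, and let $G_0$ be an actuator that is not a rational all-pass function.
\begin{itemize}
\item[(i)] If $\Pi\succ0$, the first $k$ moments suffice. Moreover, for every $M$, one LTI controller stabilizes all of $\mathcal G_k(M)$.
\item[(ii)] If $\Pi$ has a negative eigenvalue, they do not suffice. Some finite set of rational actuators with these moments has no common stabilizing LTI controller.
\end{itemize}
\end{theorem}

\begin{proof}
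Both parts concern the following interpolation condition on a function $R$ analytic in $\Cp$:
\begin{equation}
(\tilde\alpha+\tilde\beta R)/\chi_+\ \text{ is analytic in }\Cp .
\label{eq:interp}
\end{equation}
Since $b_+$ is cyclic, this means $R(A_+)v_1=v_2$, where $v_1=\tilde\beta(A_+)b_+$ and $v_2=-\tilde\alpha(A_+)b_+$. Let $P$ solve
\[
A_+P+PA_+^\top=v_1v_1^\top-v_2v_2^\top .
\]
The Nevanlinna--Pick theorem~\cite{bgr} states that a Schur solution exists only if $P\succeq0$, and that a rational solution with $\norm R_\infty<1$ exists if $P\succ0$. Averaging with its conjugate makes that solution real.

Put $S_j=w_jw_{j-1}^\top+w_{j-1}w_j^\top$. Then $v_1v_1^\top-v_2v_2^\top=-2A_+^mS_m(A_+^m)^\top$. Summing the differences $S_j-S_{j-1}$ from $S_0=2b_+b_+^\top$ gives $A_+\Pi+\Pi A_+^\top=-S_m$. Hence $P=2A_+^m\Pi(A_+^m)^\top$ is congruent to $\Pi$.

\emph{Part (i).} Fix $M$ and let $\ell=2m+n$. We use the following correction twice. Suppose stable rational functions converge locally uniformly to a solution of \eqref{eq:interp}. By Hermite interpolation, they become solutions after adding terms $s^\ell Q(s)/(s+1)^{\ell+n}$, with real polynomials $Q\to0$ of degree less than $n_+$. These terms are $O(s^\ell)$, vanish at infinity, and tend to zero uniformly on $\Cp$.

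Take a rational solution of norm less than $1$, multiply it by $1/(1+\epsilon_1s)$ with $\epsilon_1$ small, and correct it. This gives a solution $R_1$ with $R_1(\infty)=0$ and $r=\norm{R_1}_\infty<1$. Choose a stable rational $R_0$ with $\tilde\alpha+\tilde\beta R_0=O(s^\ell)$, and note that $R_0(0)=-1$. By compactness there is $\rho>0$ such that
\[
|1-zt|\ge3\rho\quad\text{if }|z|\le1,\ |1+z|\ge c_M,\ t\in[-1,r].
\]
Apply Lemma~\ref{lem:blend} to $R_0$ and $R_1$, and correct again. For small $\epsilon<c_M^2$ we obtain a stable rational solution $R$ of \eqref{eq:interp} with
\begin{equation}
R(\infty)=0,\qquad \tilde\alpha+\tilde\beta R=O(s^{2m+n}).
\label{eq:ends}
\end{equation}
It satisfies $|R|\le(1+r)/2$ for $|s|\ge\sqrt\epsilon$, and lies within $2\rho$ of $[-1,r]$ for $|s|\le\sqrt\epsilon$. By Lemma~\ref{lem:ladder}, every $G_\sigma\in\mathcal G_k(M)$ therefore has
\begin{equation}
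|1-\sigma R|\ge\min\{\rho,(1-r)/2\}\quad\text{on }\Cp .
\label{eq:gap}
\end{equation}

Let $\zeta$ be the product of $\chi_-$ and the Hurwitz denominator of $R$. Define
\begin{equation}
\delta=\zeta\,\frac{\tilde\alpha+\tilde\beta R}{s^{2m}},\qquad \nu=\zeta\,\frac{\beta+\alpha R}{s^{2m}} .
\label{eq:ctrl}
\end{equation}
By \eqref{eq:interp} and \eqref{eq:ends}, $\delta$ is a polynomial divisible by $\chi$. The identity
\[
\tilde\beta(\beta+\alpha R)=\alpha(\tilde\alpha+\tilde\beta R)-4(-s^2)^m
\]
shows that $\nu$ is a polynomial too. Since $R(\infty)=0$, we have $\deg\nu<\deg\delta=\deg\zeta-m$. So \eqref{eq:ctrl} defines an LTI controller. By \eqref{eq:det} and \eqref{eq:lft},
\[
\delta-G_\sigma\nu=\frac{4(-1)^m\zeta\,(1-\sigma R)}{\alpha+\beta\sigma}.
\]
The denominator is at most a constant times $|s+1|^m$ in modulus. Thus \eqref{eq:gap} gives \eqref{eq:stab}, uniformly over $\mathcal G_k(M)$.

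\emph{Part (ii).} Let $\sigma_1,\sigma_2,\dots$ be dense among the rational loads for locally uniform convergence. Suppose that for each $N$ some controller $(\delta_N,\nu_N)$ stabilizes $G_{\sigma_1},\dots,G_{\sigma_N}$. We show that $\Pi\succeq0$.

Put $D_N=\alpha\delta_N-\tilde\beta\nu_N$ and $E_N=\tilde\alpha\nu_N-\beta\delta_N$. Then
\begin{align}
D_N-\sigma E_N&=(\alpha+\beta\sigma)(\delta_N-G_\sigma\nu_N),\notag\\
\tilde\alpha D_N+\tilde\beta E_N&=4(-s^2)^m\delta_N .\label{eq:DE}
\end{align}
By the first identity, $D_N$ and $E_N$ have no common zero in $\Cp$. Moreover, $h_N=D_N/E_N$ satisfies $h_N(s)\ne\sigma_j(s)$ for all $s\in\Cp$ and $j\le N$.

Take any disc with closure in $\Cp$. By Lemma~\ref{lem:dense}, three of the $\sigma_j$ are within $1/8$ of the constants $-1/2$, $0$ and $1/2$ on it. For large $N$, the cross-ratio of $h_N$ with these three functions omits $0$, $1$ and $\infty$. By Montel's theorem and a diagonal argument, a subsequence of $h_N$ converges spherically, locally uniformly on $\Cp$. Its limit $h$ is meromorphic or identically $\infty$.

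Let $\sigma$ be rational with $\norm\sigma_\infty<1$. By Lemma~\ref{lem:dense} and Hurwitz's theorem, $h-\sigma$ either has no zero or vanishes identically. The latter is impossible, because the same dichotomy holds for $\sigma+\epsilon(s-1)/(s+1)$ with small $\epsilon$. So $h$ never meets such a $\sigma$. Taking $\sigma=0$ shows that $R=1/h$ is analytic.

Next take $\sigma(s)=t(a-s)/(a+s)$ with $-1<t<1$ and $a\ge0$, and fix a nonreal $s\in\Cp$. As $a$ grows from $0$ to $\infty$, the quotient $(a-s)/(a+s)$ travels from $-1$ to $1$ with modulus at least $\tan(|\arg s|/2)$. The values $\sigma(s)$ therefore cover the open disc of that radius, and
\begin{equation}
|R(s)|\le\cot(|\arg s|/2).
\label{eq:cot}
\end{equation}
The square root of this bound is locally integrable and invariant under scaling. Average the subharmonic function $|R|^{1/2}$ over the disc with center $s$ and radius $\frac12\operatorname{Re}s$. This shows that $R$ is bounded on each sector $|\arg s|\le\vartheta<\pi/2$. By \eqref{eq:cot} and the Phragm\'en--Lindel\"of principle, $|R|\le\cot(\vartheta/2)$ on that sector. Letting $\vartheta\to\pi/2$, we find that $R$ is Schur.

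Near the zeros of $\chi_+$, the functions $E_N/D_N$ converge uniformly to $R$ along the subsequence, and $D_N\neq0$ there for large $N$. Divide \eqref{eq:DE} by $D_N$, use $\chi_+\mid\delta_N$, and pass to the limit. Then $R$ satisfies \eqref{eq:interp}, so $\Pi\succeq0$.
\end{proof}

\begin{remark}
\label{rem:general}
The proof of (ii) uses only that $\delta$ and $\nu$ are analytic in $\Cp$, that $\chi_+$ divides $\delta$, and that $\delta-G\nu$ has no zero there. It therefore also covers improper and infinite-dimensional linear time-invariant laws, including predictors. It does not cover adaptive laws that identify the actuator.
\end{remark}

\begin{remark}
The controller in (i) depends on $M$, but the condition for its existence does not. No convergence rate is claimed.
\end{remark}

\section{Threshold Analysis}
\label{sec:analysis}
We now evaluate \eqref{eq:Pi} for the two types of delay in~\cite{shi}. Assumption~\ref{asm:lin} holds throughout, and $n_+\ge1$. When $n_+=1$, the unstable pole is denoted by $p$.

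\subsection{Example: Lag plus Dead Time}
\begin{theorem}
\label{thm:fopdt}
Let $G_0$ be given by \eqref{eq:fopdt} with $0<\lambda<\infty$, and let $\tau=\Delta+1/\lambda$. The following holds for every $k\ge1$. If $n_+=1$, the first $k$ moments suffice for $p\tau<2$ and do not for $p\tau>2$. If $n_+\ge2$, they never suffice.
\end{theorem}

\begin{proof}
We have $\log G_0=-\tau s+s^2/(2\lambda^2)+O(s^3)$ and $Z_0=-\tanh(\frac12\log G_0)$. Hence $a_1=2/\tau$ and $Z_1(0)=(\lambda\tau)^{-2}>0$. So $m=1$ for every $k$, and
\[
\Pi=\tfrac2\tau(A_+^{-1}b_+)(A_+^{-1}b_+)^\top-2X .
\]
For $n_+=1$ this equals $b_+^2(2-p\tau)/(p^2\tau)$. For $n_+\ge2$ it has a negative eigenvalue, since the first term has rank one. Apply Theorem~\ref{thm:main}.
\end{proof}

The threshold thus depends on $\Delta$ and $\lambda$ only through the sum that appears in \eqref{eq:trunc}. This is an exact counterpart of the insensitivity observed in~\cite{shi}. The actuators in the negative statements have gain at most one, but they need not be delay distributions.

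\subsection{Example: Pure Dead Time}
Let
\[
B_j(z)=\sum_{i=0}^j\frac{(j+i)!}{i!\,(j-i)!}\Big(\frac z2\Big)^i
\]
be the Bessel polynomials, which satisfy $B_j=(2j-1)zB_{j-1}+B_{j-2}$. They have no real zero for even $j$, and exactly one, which is simple, for odd $j$~\cite{grosswald}. Write that zero as $-2/z_j$. Then $z_j$ is the real zero of the $[j/j]$ Pad\'e approximant of $e^{-s}$, and $z_j/j\to1.3254\ldots$~\cite{dsv}.

\begin{theorem}
\label{thm:dead}
Let $G_0=e^{-\Delta s}$ with $\Delta>0$. For each $k\ge1$ there is a finite $\Delta_k\ge0$ such that the first $k$ moments suffice for $\Delta<\Delta_k$ and do not for $\Delta>\Delta_k$. We have $\Delta_k>0$ if and only if $k\ge2n_+-1$, and $\Delta_k\to\infty$ as $k\to\infty$. If $n_+=1$, then
\begin{equation}
p\Delta_k=z_{2\lceil k/4\rceil-1},\qquad \frac{p\Delta_k}{k}\to0.6627\ldots
\label{eq:pade}
\end{equation}
\end{theorem}

\begin{proof}
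Here $Z_0=\tanh(\Delta s/2)$. All $Z_j$ are odd, so $m=\lceil k/2\rceil$. Lambert's continued fraction gives $a_j=2(2j-1)/\Delta$, and hence $w_j=B_j(-2A_+^{-1}/\Delta)b_+$. The Legendre polynomials satisfy $P_j(1-2t)=\sum_i\binom ji\binom{j+i}i(-t)^i$, so
\[
A_+^{-1}w_j=\int_0^\infty e^{-A_+t}b_+\,P_j(1-2t/\Delta)\,dt .
\]
For a unit vector $\xi$, put $\varphi(t)=\xi^\top e^{-A_+t}b_+\not\equiv0$. Orthogonality on $[0,\Delta]$ gives
\begin{equation}
\tfrac12\xi^\top\Pi\xi=\max_{\deg Q<m}\frac{\big(\int_0^\infty\varphi Q\big)^2}{\int_0^\Delta Q^2}-\int_0^\infty\varphi^2 ,
\label{eq:var}
\end{equation}
where $Q$ ranges over nonzero real polynomials.

The maximum is nondecreasing in $m$. Where it is positive, it is strictly decreasing in $\Delta$. Thus $\Pi\succeq0$ at one delay implies $\Pi\succ0$ at all smaller delays. Also $\Pi\to-2X$ as $\Delta\to\infty$. Together with Theorem~\ref{thm:main}, this gives a finite threshold $\Delta_k$.

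If $m<n_+$, the sum in \eqref{eq:Pi} is singular, so $\Delta_k=0$. If $m\ge n_+$, controllability shows that $\int_0^\infty t^j\varphi\ne0$ for some $j<m$. So \eqref{eq:var} is positive for small $\Delta$. By monotonicity and compactness of the unit sphere, one $\Delta$ serves all $\xi$.

Now fix $\Delta$, and suppose the maximum stays bounded as $m\to\infty$. Then some function in $L^2(0,\Delta)$ has the same moments as $\varphi$. The two Laplace transforms are analytic at $0$, so the functions coincide. This is impossible, because $\varphi$ is analytic and not identically zero. By compactness again, $\Pi\succ0$ for large $m$. Hence $\Delta_k\to\infty$.

For $n_+=1$, the identity $A_+\Pi+\Pi A_+^\top=-S_m$ reads
\[
p\,\Pi=-b_+^2\,B_m\Big(\frac{-2}{p\Delta}\Big)B_{m-1}\Big(\frac{-2}{p\Delta}\Big).
\]
The factor of even degree is positive. The other factor has degree $j=2\lceil k/4\rceil-1$ and is negative exactly when $p\Delta<z_j$. This proves \eqref{eq:pade}.
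\end{proof}

\subsection{Comparison of Delay Types}
\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\centering
\caption{Threshold on $p\tau$ for One Unstable Pole}
\label{tab:thr}
\begin{tabular}{lcccc}
\hline
Known moments $k$ & 1--4 & 5--8 & 9--12 & 13--16\\
\hline
Nonzero lag plus dead time & 2 & 2 & 2 & 2\\
Pure dead time & 2 & 4.644 & 7.293 & 9.944\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:thr} compares the two examples. For a dead time, the second, third and fourth moments do not move the threshold, and the fifth more than doubles it. From then on, the moments of a lag are less useful than those of a dead time with the same mean. The reason is that a lag falls below the gain bound at second order in frequency. This slack lets Lemma~\ref{lem:dense} match all further moments within an arbitrarily narrow band.

Formula \eqref{eq:var} also gives closed forms for more poles. Take a double unstable pole at $1$ and $k=3$. In the orthonormal basis $\sqrt2e^{-t}$, $\sqrt2(1-2t)e^{-t}$ for $\varphi$, the condition $\Pi\succ0$ is equivalent to
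\[
\begin{bmatrix}4&8\\8&20\end{bmatrix}-\begin{bmatrix}\Delta&\Delta^2/2\\\Delta^2/2&\Delta^3/3\end{bmatrix}\succ0 .
\]
The determinant is $(4-\Delta)\big((4-\Delta)^3-16\big)/12$. Hence $\Delta_3=4-16^{1/3}\approx1.480$, whereas $\Delta_1=\Delta_2=0$.

\begin{remark}
Suppose the lag is known exactly, and the rest of the chain is an actuator with the first $k$ moments of $e^{-\Delta s}$. Then the thresholds of Theorem~\ref{thm:dead} apply to $\Delta$ alone. For sufficiency, multiply the controller by $(1+s/\lambda)/(1+\epsilon s)$. Since $\deg\nu<\deg\delta$, the uniform bound in \eqref{eq:stab} survives for small $\epsilon$. Necessity follows from Remark~\ref{rem:general}.
\end{remark}

\section{Conclusion}
\label{sec:conc}
A bound $\tau<2/L$ on the mean delay is enough to globally stabilize fully actuated $L$-Lipschitz gradient plants through any delay distribution, using a two-sample law with fast sampling. For the single-input linear plants and gain-bounded actuators considered here, the matrix \eqref{eq:Pi} measures what further moments add. They leave the threshold unchanged for a lag plus dead time, and raise it without bound for a pure dead time.

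Two cases remain undecided. One is a singular positive semidefinite $\Pi$, which in the examples occurs only at the threshold itself. The other is the exact limit when the actuator is known to have the form \eqref{eq:fopdt} and only the split of $\tau$ is unknown. For that smaller family, our results give only the sufficient condition $p\tau<2$.

\end{document}
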